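\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{\LARGE \bf
A short proof of feasibility and stability for robust Model Predictive Control with a contractive Gated Recurrent Unit model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short, self-contained proof of the theorem of Schimperna and Magni that their robust Model Predictive Control with a Gated Recurrent Unit model is recursively feasible, respects the input and output constraints, and is Input-to-State Stable. The hypotheses are theirs: the plant differs from the model by a bounded output term, model and observer satisfy contraction conditions, the set-point and the terminal set leave enough margin, and the loop starts from a feasible state with a valid bound on the estimation error. The proof consists of one estimate for the network, one inclusion between balls, and the triangle inequality for the square root of the cost. It invokes no stability theorem, and it gives exponential decay with a linear disturbance gain on the whole feasible set.

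\textit{Keywords:} Model Predictive Control; Output feedback; Constraint tightening; Input-to-State Stability; Recurrent Neural Networks.
\end{abstract}

\section{Introduction}
Model Predictive Control (MPC) \cite{Rawlings} chooses each input by optimizing a prediction of the plant. If the predictor is a recurrent network learned from data, such as a Gated Recurrent Unit (GRU) \cite{Cho}, its state is not measured and its output is not exact. A closed loop guarantee must then account for both an observer and a modeling error.

A condition on the weights that makes a GRU incrementally stable is given in \cite{Bonassi2021}. In \cite{Bonassi2024} an observer and a nominally stabilizing MPC with input constraints are built on this property. Schimperna and Magni \cite{SM} add output constraints and a bounded modeling error, using the constraint tightening of \cite{Kohler2019}; a companion scheme for Long Short-Term Memory networks is in \cite{SMlstm}. Their main result \cite[Theorem 12]{SM} establishes recursive feasibility, constraint satisfaction and Input-to-State Stability (ISS). Its proof, the only one known to us, derives three estimates for the network by three separate computations. It then expands the variation of the quadratic cost, bounds the cross terms, and concludes with the ISS-Lyapunov and interconnection theorems of \cite{Jiang}.

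Several general analyses are close to this setting, and we borrow from them. In \cite{Kohler2021} the tightening of \cite{Kohler2019} is developed into a tube described by scalar bounds, with the estimates on model and observer taken as assumptions. In \cite{Limon2002, Limon2009} ISS is derived from continuity of the model and of the cost, so that the control law may be discontinuous. The square root of the optimal cost is used in \cite{Zanelli} and in \cite{Schiller}. The latter, which is closest to our stability argument, combines it with the estimation error in a comparison system. It proves exponential ISS for MPC with moving horizon estimation and no tightening, for small disturbances and in a neighborhood of the equilibrium where that square root is Lipschitz.

In this paper we prove the theorem of \cite{SM} for the same controller and under the same hypotheses, with three simplifications. First, model and observer are treated as one map, so a single computation gives the three network estimates with their original constants. Second, the tightened constraints are read as balls inside a fixed set, and each new ball lies in an old one. Third, the square root of the cost of a \emph{fixed} input sequence is Lipschitz in the initial state on the whole state set. This one fact provides both the upper bound on the optimal cost and the effect of the observer correction, with no cross terms. Stability then reduces to a scalar linear recursion. No regularity of the optimal cost, ISS-Lyapunov theorem or interconnection theorem is needed, and the proofs use no result of the cited works.

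\subsection{Notation and stability definition}
The symbol $\|\cdot\|$ always denotes the infinity-norm of a column vector or the induced matrix norm. In particular, the norm of the row $M_{(j*)}$ of a matrix $M$ is the sum of the absolute values of its entries. We write $\mathcal{B}(x,t)=\{\xi:\|\xi-x\|\le t\}$ and $\|v\|_Q^2=v^\top Qv$. The $j$-th entry of $v$ is $v_{(j)}$. The product $\circ$, vector inequalities, $\tanh$ and $\sigma(t)=1/(1+\exp(-t))$ act entrywise. A superscript $^+$ marks the next time step.

\begin{defn}[ISS]
A system with state $\psi$ and input $w\in\mathcal{W}$ is ISS in a positive invariant set if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal{K}$, all trajectories starting in that set satisfy
\begin{equation*}
\|\psi_k\|\le\beta(\|\psi_0\|,k)+\gamma\Big(\max_{0\le j<k}\|w_j\|\Big),\qquad k\ge0,
\end{equation*}
where an empty maximum is zero.
\end{defn}

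\section{Control algorithm}
The scheme is that of \cite{SM}. The output $y$ is to be regulated to a set-point $\bar y$ under the constraints
\begin{equation}\label{eq:constraints}
\begin{split}
u\in\mathcal{U}&=\{u\in\mathbb{R}^m:\|u\|\le1\},\\
y\in\mathcal{Y}&=\{y\in\mathbb{R}^p:Ly\le h\},
\end{split}
\end{equation}
with $L\in\mathbb{R}^{q\times p}$ and $h\in\mathbb{R}^q$. The controller stores an estimate $\hat x$ of the network state and a scalar bound $e$ on the estimation error (called $\hat e_o$ in \cite{SM}). At each step it solves a Finite Horizon Optimal Control Problem (FHOCP) that starts from $\hat x$ and whose constraints are tightened according to $e$.

\section{Gated Recurrent Unit model and observer}

\subsection{One map for the model and the observer}
For $x\in\mathbb{R}^n$, $u\in\mathbb{R}^m$ and $d\in\mathbb{R}^p$ let
\begin{align*}
F(x,u,d)&=z\circ x+(1-z)\circ\phi,\\
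z&=\sigma(W_zu+U_zx+b_z+L_zd),\\
r&=\sigma(W_ru+U_rx+b_r+L_rd),\\
\phi&=\tanh(W_hu+U_h(r\circ x)+b_h),
\end{align*}
where $L_z,L_r$ are the observer gains and the other coefficients are network weights. The GRU model is $f(x,u)=F(x,u,0)$, with output $g(x)=U_ox+b_o$. Plant and observer are
\begin{subequations}\label{eq:system}
\begin{align}
x^+&=f(x,u),\qquad y=g(x)+w_y,\\
\hat x^+&=F(\hat x,u,y-g(\hat x)),
\end{align}
\end{subequations}
with $w_y\in\mathcal{W}_y=\{w\in\mathbb{R}^p:\|w\|\le\bar w_y\}$. The state set is $\mathcal{X}=\{x\in\mathbb{R}^n:\|x\|\le1\}$, and $\Delta=x-\hat x$ is the estimation error.

\subsection{Contraction estimates}
Let
\begin{align*}
\bar\sigma_z&=\sigma(\|[W_z\ \ U_z\ \ b_z]\|),\quad \bar\sigma_r=\sigma(\|[W_r\ \ U_r\ \ b_r]\|),\\
\bar\phi_h&=\tanh(\|[W_h\ \ U_h\ \ b_h]\|),
\end{align*}
and, for a matrix $C$ of compatible size,
\begin{align*}
\nu_C&=\|U_h\|\Big(\bar\sigma_r+\tfrac14\|U_r-L_rC\|\Big)\\
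&\quad+\frac{1+\bar\phi_h}{4(1-\bar\sigma_z)}\|U_z-L_zC\|,\\
\kappa_C&=\tfrac14(1+\bar\phi_h)\|L_zC\|+\tfrac14\bar\sigma_z\|U_h\|\|L_rC\|.
\end{align*}
In this notation the constants of \cite{SM} are
\begin{gather*}
\nu=\nu_{\mathbf{0}},\quad \nu_o=\nu_{U_o},\quad \kappa=\kappa_{I_p},\quad L_{max}=\kappa_{U_o},\\
\rho_s=\bar\sigma_z+(1-\bar\sigma_z)\nu,\quad \rho_o=\bar\sigma_z+(1-\bar\sigma_z)\nu_o.
\end{gather*}
The conditions on the weights and on the gains are
\begin{equation}\label{eq:nu}
\nu<1,\qquad\nu_o<1,
\end{equation}
and they imply $\rho_s,\rho_o\in(0,1)$. The following estimates are those of \cite[Lemmas 6 and 7]{SM}, which we obtain together.

\begin{lem}\label{lem:gru}
Let \eqref{eq:nu} hold, $x,\hat x\in\mathcal{X}$ and $u\in\mathcal{U}$. Then \eqref{eq:system} gives $x^+,\hat x^+\in\mathcal{X}$ and
\begin{subequations}\label{eq:gru}
\begin{align}
\|f(x,u)-f(\hat x,u)\|&\le\rho_s\|\Delta\|,\label{eq:model}\\
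\|\Delta^+\|&\le\rho_o\|\Delta\|+\kappa\|w_y\|,\label{eq:error}\\
\|\hat x^+-f(\hat x,u)\|&\le L_{max}\|\Delta\|+\kappa\|w_y\|.\label{eq:jump}
\end{align}
\end{subequations}
\end{lem}

\textbf{Proof: } See the Appendix.

\section{MPC design}

\subsection{Tightened constraints}
Fix $\bar w\ge\kappa\bar w_y$. Starting from $e_0\ge0$, the error bound follows
\begin{equation}\label{eq:e}
e^+=\rho_oe+\bar w.
\end{equation}
It converges monotonically to $\bar e=\bar w/(1-\rho_o)$, so its supremum over time is $\tilde e=\max\{e_0,\bar e\}$. Define $c,w_L\in\mathbb{R}^q$ by $c_{(j)}=\|(LU_o)_{(j*)}\|$ and $w_{L(j)}=\|L_{(j*)}\|\bar w_y$. The tightening coefficients are $a_0=c$, $b_0=0$ and
\begin{equation}\label{eq:ab}
\begin{split}
a_{i+1}&=\rho_oa_i+\rho_s^iL_{max}c,\\
b_{i+1}&=b_i+a_i\bar w+\rho_s^i\bar wc.
\end{split}
\end{equation}

\subsection{Robust MPC formulation}
Let $\bar x$ and $\bar u\in\mathcal{U}$ be the reference equilibrium, so that $\bar x=f(\bar x,\bar u)$ and $g(\bar x)=\bar y$. The first equation forces $\bar x=\phi$, hence $\bar x\in\mathcal{X}$. Choose a horizon $N\ge1$, positive definite matrices $Q,R$, and
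\begin{equation}\label{eq:s}
s\ge\frac{n\lambda_{max}(Q)}{1-\rho_s^2},
\end{equation}
where $\lambda_{max}(Q)$ is the largest eigenvalue of $Q$.

\begin{assum}\label{ass:setpoint}
All entries of $h-L\bar y-w_L-a_N\tilde e-b_N$ are positive.
\end{assum}

The terminal radius is
\begin{equation}\label{eq:alpha}
\alpha=\min_{j}\frac{(h-L\bar y-w_L-a_N\tilde e-b_N)_{(j)}}{c_{(j)}}>0,
\end{equation}
where a quotient with $c_{(j)}=0$ counts as $+\infty$.

\begin{defn}[FHOCP]
For $\mathbf{u}=(u_0,\dots,u_{N-1})\in\mathcal{U}^N$ let $\xi_0=\hat x$ and $\xi_{i+1}=f(\xi_i,u_i)$. The FHOCP at $(\hat x,e)$ is to minimize
\begin{equation*}
\begin{split}
J(\hat x,\mathbf{u})&=\sum_{i=0}^{N-1}\big(\|\xi_i-\bar x\|_Q^2+\|u_i-\bar u\|_R^2\big)\\
&\quad+s\|\xi_N-\bar x\|^2
\end{split}
\end{equation*}
over $\mathbf{u}\in\mathcal{U}^N$, subject to
\begin{subequations}
\begin{align}
&Lg(\xi_i)+w_L\le h-a_ie-b_i,\quad 0\le i<N,\label{eq:tight}\\
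&\|\xi_N-\bar x\|\le\alpha.\label{eq:terminal}
\end{align}
\end{subequations}
\end{defn}

By compactness, a feasible FHOCP has a minimizer. The controller applies the first element of any minimizer.

\subsection{Recursive feasibility and stability analysis}
The closed loop state is the stacked vector $\psi=(x-\bar x,\ \hat x-\bar x,\ e-\bar e)$, and the feasible set is
\begin{equation*}
\begin{split}
\mathcal{X}^{MPC}=\{\psi:\ &x,\hat x\in\mathcal{X},\ \|x-\hat x\|\le e\le\tilde e,\\
&\text{the FHOCP at }(\hat x,e)\text{ is feasible}\}.
\end{split}
\end{equation*}

\begin{thm}\label{th:main}
Consider the plant and observer \eqref{eq:system} with the above controller. Suppose that \eqref{eq:nu} and Assumption \ref{ass:setpoint} hold, and that
\begin{equation}\label{eq:rf}
\rho_s^N(L_{max}\tilde e+\bar w)\le\alpha(1-\rho_s).
\end{equation}
Then, for every $\psi_0\in\mathcal{X}^{MPC}$ and every disturbance sequence in $\mathcal{W}_y$, the state remains in $\mathcal{X}^{MPC}$, so the FHOCP is recursively feasible, and the constraints \eqref{eq:constraints} hold at all times. Moreover, the closed loop is ISS in $\mathcal{X}^{MPC}$ with respect to $w_y$. In fact
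\begin{equation}\label{eq:iss}
\|\psi_k\|\le C_1\mu^k\|\psi_0\|+C_2\max_{0\le j<k}\|w_{y,j}\|
\end{equation}
for constants $C_1,C_2>0$ and $\mu\in(0,1)$ that depend only on the model and on the design parameters, $\tilde e$ included.
\end{thm}

\textbf{Proof: } See the Appendix.

\begin{rem}
This is \cite[Theorem 12]{SM}, with \eqref{eq:iss} as an additional conclusion. There \eqref{eq:rf} is required with $e_k$ in place of $\tilde e$ for all $k\ge0$, which is equivalent because $\tilde e=\sup_ke_k$. We have written out two facts that are used tacitly in \cite{SM}: the reference input lies in $\mathcal{U}$, and $e\le\tilde e$, which holds by the definition of $\tilde e$. The terminal cost has the sign used in the proof in \cite{SM}; the plus sign in the FHOCP displayed there is a misprint.
\end{rem}

\begin{rem}
In the proof we add $(e-\bar e)^2$ to the cost, which leaves the minimizers unchanged. The reason is that Assumption \ref{ass:setpoint} involves only the tightening at step $N$, and for $e>\bar e$ this need not be the largest one. For instance, zero gains and $\bar w=0$ give $a_ie+b_i=\rho_o^iec$. We therefore use the constant input $\bar u$ only when $\hat x$ is near $\bar x$ and $e$ is also near $\bar e$.
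\end{rem}

\section{Conclusion}
Under the hypotheses of \cite{SM}, the guarantees of the GRU based robust MPC follow from one comparison of two network updates and from elementary norm inequalities. Working with the square root of the cost removes the cross terms and the need for general ISS theorems, and it shows that the decay is exponential and the gain linear. The constants in \eqref{eq:iss} rest on a compactness bound and are not claimed to be tight. Since the controller is unchanged, we refer to \cite{SM} for a numerical example.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:gru}}
Each entry of $F(x,u,d)$ is a convex combination of an entry of $x$ and a value of $\tanh$. Hence $x^+,\hat x^+\in\mathcal{X}$.

\textit{Comparison of two updates: }
Take $x_a,x_b\in\mathcal{X}$ and $d\in\mathbb{R}^p$, and put $v=x_a-x_b$. Evaluate $z_a,r_a,\phi_a$ at $(x_a,u,0)$ and $z_b,r_b,\phi_b$ at $(x_b,u,d)$. As in \cite{Bonassi2021, SM}, write
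\begin{align*}
&F(x_a,u,0)-F(x_b,u,d)=(z_a-z_b)\circ(x_b-\phi_b)\\
&\qquad\qquad+z_a\circ v+(1-z_a)\circ(\phi_a-\phi_b),\\
&r_a\circ x_a-r_b\circ x_b=r_a\circ v+(r_a-r_b)\circ x_b.
\end{align*}
The vectors $u$, $x_a$ and $r_b\circ x_b$ have norm at most $1$. Thus $\|r_a\|\le\bar\sigma_r$, $\|\phi_b\|\le\bar\phi_h$, and the entries of $z_a$ lie in $\Theta=[1-\bar\sigma_z,\bar\sigma_z]$. Since $\sigma$ and $\tanh$ have Lipschitz constants $\frac14$ and $1$, the norm $\|F(x_a,u,0)-F(x_b,u,d)\|$ is at most
\begin{equation*}
\begin{split}
P(v,d)&=\tfrac14(1+\bar\phi_h)\|U_zv-L_zd\|+\max_{\theta\in\Theta}\Big\{\theta\|v\|\\
&+(1-\theta)\|U_h\|\big(\bar\sigma_r\|v\|+\tfrac14\|U_rv-L_rd\|\big)\Big\}.
\end{split}
\end{equation*}

\textit{Conditions \eqref{eq:gru}: }
If $d=Cv$ with $\nu_C<1$, the factor multiplying $1-\theta$ is at most $\|v\|$, so the maximum is attained at $\theta=\bar\sigma_z$. If $v=0$, it is attained at $\theta=1-\bar\sigma_z$. Therefore
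\begin{align*}
P(v,Cv)&\le\big(\bar\sigma_z+(1-\bar\sigma_z)\nu_C\big)\|v\|&&\text{if }\nu_C<1,\\
P(0,Cw)&\le\kappa_C\|w\|&&\text{for all }C,w.
\end{align*}
The function $P$ is subadditive, being built from seminorms by sums and a maximum, and $y-g(\hat x)=U_o\Delta+w_y$. Taking $(x_a,x_b)=(x,\hat x)$ for \eqref{eq:model} and \eqref{eq:error}, and $x_a=x_b=\hat x$ for \eqref{eq:jump}, we bound the three left-hand sides by
\begin{gather*}
P(\Delta,0),\qquad P(\Delta,U_o\Delta)+P(0,w_y),\\
P(0,U_o\Delta)+P(0,w_y),
\end{gather*}
respectively. This gives \eqref{eq:gru}. \hfill$\square$

\subsection{Proof of Theorem \ref{th:main}}

\textit{The constraints as balls: }
Put $\eta(e)=L_{max}e+\bar w$ and, with $e^+$ as in \eqref{eq:e}, define
\begin{equation}\label{eq:tau}
\tau_0(e)=e,\qquad\tau_{i+1}(e)=\tau_i(e^+)+\rho_s^i\eta(e).
\end{equation}
Each $\tau_i$ is affine with nonnegative coefficients. By \eqref{eq:ab} we have $a_{i+1}e+b_{i+1}=a_ie^++b_i+\rho_s^i\eta(e)c$, so $a_ie+b_i=\tau_i(e)c$ by induction.

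Let $\mathcal{S}=\{\xi\in\mathbb{R}^n:Lg(\xi)+w_L\le h\}$. By the definition of $c$, for $t\ge0$ the inclusion $\mathcal{B}(\xi,t)\subseteq\mathcal{S}$ is equivalent to $Lg(\xi)+w_L+tc\le h$. Hence \eqref{eq:tight} says that $\mathcal{B}(\xi_i,\tau_i(e))\subseteq\mathcal{S}$, while Assumption \ref{ass:setpoint} and \eqref{eq:alpha} give
\begin{equation}\label{eq:bigball}
\mathcal{B}(\bar x,\alpha+\tau_N(\tilde e))\subseteq\mathcal{S}.
\end{equation}

\textit{Constraint satisfaction and recursive feasibility: }
Let $\psi\in\mathcal{X}^{MPC}$ and $w_y\in\mathcal{W}_y$. Append $u_N^*=\bar u$ to the chosen minimizer $(u_0^*,\dots,u_{N-1}^*)$, and let $\xi_0^*,\dots,\xi_{N+1}^*$ be the resulting prediction from $\hat x$. Then
\begin{equation*}
\mathcal{B}(\xi_i^*,\tau_i(e))\subseteq\mathcal{S},\qquad0\le i\le N,
\end{equation*}
where the case $i=N$ follows from \eqref{eq:terminal}, \eqref{eq:bigball} and $e\le\tilde e$. The ball with $i=0$ contains $x$, so $Ly\le Lg(x)+w_L\le h$. As $u=u_0^*\in\mathcal{U}$, the constraints \eqref{eq:constraints} hold.

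Let $\tilde\xi_0,\dots,\tilde\xi_N$ be the prediction from $\hat x^+$ under the usual shifted sequence $\tilde{\mathbf{u}}=(u_1^*,\dots,u_N^*)$. By \eqref{eq:jump} and \eqref{eq:model},
\begin{equation*}
\|\tilde\xi_i-\xi_{i+1}^*\|\le\rho_s^i\eta(e),\qquad0\le i\le N.
\end{equation*}
Together with \eqref{eq:tau}, \eqref{eq:model} and \eqref{eq:rf}, this gives
\begin{gather*}
\mathcal{B}(\tilde\xi_i,\tau_i(e^+))\subseteq\mathcal{B}(\xi_{i+1}^*,\tau_{i+1}(e))\subseteq\mathcal{S},\quad0\le i<N,\\
\|\tilde\xi_N-\bar x\|\le\rho_s^N\eta(e)+\rho_s\|\xi_N^*-\bar x\|\le\alpha.
\end{gather*}
So $\tilde{\mathbf{u}}$ is feasible at $(\hat x^+,e^+)$. Lemma \ref{lem:gru} gives $x^+,\hat x^+\in\mathcal{X}$ and $\|\Delta^+\|\le e^+$, and $e^+=\rho_oe+(1-\rho_o)\bar e\le\tilde e$. Hence $\psi^+\in\mathcal{X}^{MPC}$.

\textit{The cost as a norm: }
On $\mathcal{X}\times[0,\tilde e]\times\mathcal{U}^N$ define, regardless of feasibility,
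\begin{equation*}
G(\xi,e,\mathbf{u})=\sqrt{J(\xi,\mathbf{u})+(e-\bar e)^2}.
\end{equation*}
This is a norm of the stacked deviations $\xi_i-\bar x$, $u_i-\bar u$ and $e-\bar e$. By \eqref{eq:s},
\begin{equation}\label{eq:Q}
\|v\|_Q^2\le(1-\rho_s^2)s\|v\|^2\qquad\text{for all }v\in\mathbb{R}^n.
\end{equation}
Changing the initial state from $\xi$ to $\xi'$ moves the $i$-th predicted state by at most $\rho_s^i\|\xi'-\xi\|$. Since $(1-\rho_s^2)\sum_{i=0}^{N-1}\rho_s^{2i}+\rho_s^{2N}=1$, the stacked vector moves by at most $\sqrt s\|\xi'-\xi\|$ in this norm. The triangle inequality yields
\begin{equation}\label{eq:lip}
G(\xi',e,\mathbf{u})\le G(\xi,e,\mathbf{u})+\sqrt s\,\|\xi'-\xi\|.
\end{equation}

\textit{Bounds on the optimal value: }
For $\psi\in\mathcal{X}^{MPC}$ let $V$ be the minimum of $G(\hat x,e,\cdot)$ over the feasible inputs, and let
\begin{equation*}
\ell=\|\hat x-\bar x\|_Q^2+(1-\rho_o^2)(e-\bar e)^2.
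\end{equation*}
We show, by a standard local-to-global argument (cf. \cite{Rawlings}), that there is $M>1$ with
\begin{equation}\label{eq:bounds}
\ell\le V^2\le M\ell\qquad\text{on }\mathcal{X}^{MPC}.
\end{equation}
The lower bound is immediate. As $\bar e^+=\bar e$, \eqref{eq:tau} gives $\tau_i(\bar e)\le\tau_N(\bar e)\le\tau_N(\tilde e)$ for $i\le N$. By continuity there is $\delta>0$ such that $\ell\le\delta$ implies
\begin{equation*}
\|\hat x-\bar x\|\le\tfrac\alpha2,\qquad\tau_i(e)\le\tau_N(\tilde e)+\tfrac\alpha2\quad(i\le N).
\end{equation*}
In that case the prediction under $\bar{\mathbf{u}}=(\bar u,\dots,\bar u)$ stays in $\mathcal{B}(\bar x,\alpha/2)$ by \eqref{eq:model}, so $\bar{\mathbf{u}}$ is feasible by \eqref{eq:bigball}. Then \eqref{eq:lip} with $\xi=\bar x$ gives
\begin{equation*}
V\le G(\hat x,e,\bar{\mathbf{u}})\le|e-\bar e|+\sqrt s\,\|\hat x-\bar x\|,
\end{equation*}
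which is at most a constant times $\sqrt\ell$. Where $\ell>\delta$, the ratio $V^2/\ell$ is bounded because $G$ is continuous on a compact domain. This proves \eqref{eq:bounds}.

\textit{Stability: }
Shifting the optimal prediction and using $e^+-\bar e=\rho_o(e-\bar e)$, we have
\begin{equation*}
\begin{split}
&G(\xi_1^*,e^+,\tilde{\mathbf{u}})^2=V^2-\ell-\|u_0^*-\bar u\|_R^2\\
&\ +\big[\|\xi_N^*-\bar x\|_Q^2+s\|\xi_{N+1}^*-\bar x\|^2-s\|\xi_N^*-\bar x\|^2\big].
\end{split}
\end{equation*}
The bracket is nonpositive by \eqref{eq:Q} and \eqref{eq:model}. Thus \eqref{eq:bounds} gives $G(\xi_1^*,e^+,\tilde{\mathbf{u}})\le\lambda V$ with $\lambda=\sqrt{1-1/M}<1$. Feasibility of $\tilde{\mathbf{u}}$ at $(\hat x^+,e^+)$, \eqref{eq:lip} and \eqref{eq:jump} now yield
\begin{equation*}
\begin{split}
V^+&\le G(\hat x^+,e^+,\tilde{\mathbf{u}})\\
&\le\lambda V+\sqrt s\,\big(L_{max}\|\Delta\|+\kappa\|w_y\|\big).
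\end{split}
\end{equation*}
Choose $\mu$ with $\max\{\lambda,\rho_o\}<\mu<1$, and $K>0$ with $\sqrt sL_{max}\le K(\mu-\rho_o)$. Adding $K$ times \eqref{eq:error} shows that $\Lambda=V+K\|\Delta\|$ satisfies
\begin{equation*}
\Lambda^+\le\mu\Lambda+(\sqrt s+K)\kappa\|w_y\|,
\end{equation*}
and hence
\begin{equation*}
\Lambda_k\le\mu^k\Lambda_0+\frac{(\sqrt s+K)\kappa}{1-\mu}\max_{0\le j<k}\|w_{y,j}\|.
\end{equation*}
Finally, $\sqrt\ell+K\|\Delta\|$ is a norm of $\psi$. By \eqref{eq:bounds}, $\Lambda$ therefore lies between two fixed positive multiples of $\|\psi\|$ on $\mathcal{X}^{MPC}$, and \eqref{eq:iss} follows. \hfill$\square$

\end{document}
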